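\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\until}[1]{\;\mathcal{U}^{#1}\,}
\newcommand{\idrel}{\mathit{id}}

\title{Temporal Logics with Visibly Pushdown Parameters:
A Proof without Alternating Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The logic LTL[VPL] equips the until operator of LTL with visibly pushdown
automata over a common pushdown alphabet. Gutsfeld, M\"uller-Olm and Dielitz
showed that its satisfiability problem and its model checking problems for
finite and visibly pushdown systems are EXPTIME-complete, and based their
algorithms for the corresponding variants of CTL$^*$ and CTL$^+$ on its
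translation into automata. Their proof relies on alternating jump automata and
a dealternation theorem. We give a short direct proof. A B\"uchi visibly
pushdown automaton for a formula needs only one set, one relation and one bit
in its state, and is described by three transition rules.
\end{abstract}

\section{Introduction}
Specifications of recursive programs often relate a call to its return, which
classical temporal logics cannot do. Axelsson et al.~\cite{AHKLL} addressed
this by attaching formal languages to the modalities of CTL. Gutsfeld,
M\"uller-Olm and Dielitz~\cite{GMD} carried the idea over to LTL, CTL$^*$ and
CTL$^+$. Among the language classes they study, the visibly pushdown languages
(VPL) are the largest for which these logics are decidable.

The main result behind their classification concerns linear time. Provided that
all automata and systems agree on which actions are calls and returns, an
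LTL[VPL] formula can be translated into a B\"uchi visibly pushdown automaton in
exponential time. Satisfiability and model checking against finite or visibly
pushdown systems are EXPTIME-complete, and model checking is in P for a fixed
formula. The translation in~\cite{GMD} has two stages. The formula is first
turned into an alternating jump automaton, following Weinert and
Zimmermann~\cite{WZ}, and alternation is then removed by a theorem of
Bozzelli~\cite{Boz}.

In this paper, we prove the result without either stage. To evaluate an until
formula, it suffices to know at each position the set of states from which its
automaton will eventually succeed. We guess these sets and check them against
the usual summary relation of the automaton. The same relation also detects
success that is postponed forever, so the acceptance condition is a single
equation between two sets. The translation is proved from the definitions. For
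the complexity of LTL[VPL], we use only two outside facts: the polynomial
emptiness test for B\"uchi pushdown systems, and APSPACE $=$ EXPTIME. We also
recover the upper bounds of~\cite{GMD} for CTL$^*$[VPL] and CTL$^+$[VPL] by
inserting our automaton into the known reductions.

Sections~\ref{sec:prelim} and~\ref{sec:logics} define the models and the
logics. Section~\ref{sec:automata} contains the translation.
Sections~\ref{sec:sat} and~\ref{sec:mc} apply it to satisfiability and model
checking and prove EXPTIME-hardness. Section~\ref{sec:conclusion} compares the
proof with earlier ones and credits its ingredients.

\section{Preliminaries}\label{sec:prelim}
A \emph{pushdown alphabet} is a finite set partitioned into calls, internal
letters and returns. Throughout, $\Sigma$ is a pushdown alphabet of actions,
and a pair $(V,a)$ with $a\in\Sigma$ has the same type as $a$. For a word
$w=w_0w_1\dots$, we write $w_{i,n}=w_i\dots w_{n-1}$. The \emph{well-matched}
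words are given by $u::=\varepsilon\mid au\mid curu$ for internal letters $a$,
calls $c$ and returns $r$. A call at position $i$ and a return at position
$j>i$ are \emph{matched} if $w_{i+1,j}$ is well-matched.

A \emph{visibly pushdown automaton} (VPA)~\cite{AM} has a finite set $Q$ of
states, initial and final states, a finite stack alphabet, and transition
relations on $Q$. On an internal letter $a$, it follows $\delta_a$. On a call
$c$, it pushes some symbol $g$ and follows $\delta_{c,g}$. On a return $r$, it
pops the top symbol $g$ and follows $\delta_{r,g}$; if the stack is empty, it
follows $\delta_{r,\bot}$ and the stack stays empty.\footnote{The VPA
of~\cite{GMD} may inspect and rewrite the top symbol in every step. Keeping
that symbol in the state converts them to our format in polynomial time. One
state for each left-hand side of a rule and one dead end for each control
location suffice, so our bounds hold for either format.} Runs start with an
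empty stack. Hence a matched return pops the symbol pushed by its call, and an
unmatched return finds the stack empty. A finite word belongs to $\Lang(\A)$ if
some run of $\A$ on it leads from an initial to a final state. A \emph{B\"uchi
VPA} accepts an infinite word if some run from an initial state visits final
states infinitely often.

A \emph{Kripke transition system} (KTS) has an initial state, transitions
labelled by actions, and a labelling $\lambda$ of states by subsets of a finite
set $AP$ of propositions. Every state has a successor. Paths
$s_0a_0s_1a_1\dots$ are infinite, and such a path has the \emph{trace}
$(\lambda(s_0),a_0)(\lambda(s_1),a_1)\dots$.

A \emph{pushdown system} (PDS) has finite sets $P$ of locations and $\Gamma$ of
stack symbols, rules $(p,\gamma)\xrightarrow{a}(p',\sigma)$ with
$\sigma\in\Gamma^*$ and $|\sigma|\le 2$, a labelling
$\lambda:P\times\Gamma\to 2^{AP}$ and an initial configuration in
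$P\times\Gamma$. Its paths are the infinite paths of its configuration graph.
It is a \emph{visibly pushdown system} (VPS) if $|\sigma|$ is $2$ for calls,
$1$ for internal actions and $0$ for returns.

\begin{theorem}[\cite{BEM,EHRS}]\label{thm:pds}
Given a PDS and $F\subseteq P$, one can compute in polynomial time a
nondeterministic finite automaton (NFA) with $O(|P|)$ states, including the
elements of $P$, that accepts $\sigma\in\Gamma^*$ from $p\in P$ iff some path
from $(p,\sigma)$ visits $F$ infinitely often. In particular, emptiness of
B\"uchi VPA is in P.
\end{theorem}

\section{Logics}\label{sec:logics}
\subsection{Extended LTL}
The formulae of LTL[VPL] are
\[
\varphi::=ap\mid\neg\varphi\mid\varphi\land\varphi\mid\varphi\until{\A}\varphi,
\]
where $ap\in AP$ and $\A$ is a VPA over $\Sigma$, possibly nondeterministic.
They are evaluated at the positions of a trace with actions $a_0a_1\dots$.
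Propositions and Boolean operators have their usual meaning. The formula
$\alpha\until{\A}\beta$ holds at $i$ iff there is $k\ge i$ such that $\beta$
holds at $k$, $\alpha$ holds at $i,\dots,k-1$, and
$a_i\dots a_{k-1}\in\Lang(\A)$. (Remark~\ref{rem:index} covers the variant that
includes $a_k$.) We abbreviate $\mathit{true}\until{\A}\varphi$ by
$\mathcal{F}^{\A}\varphi$.

The size $|\varphi|$ counts the nodes of the syntax tree and the states and
transitions of the automata. We ignore propositions that do not occur in
$\varphi$. The set $\Lang(\varphi)$ contains the traces that satisfy $\varphi$
at position $0$. A system satisfies $\varphi$ if all its initial paths do, and
$\varphi$ is \emph{satisfiable} if some KTS satisfies it. As every trace is
generated by a KTS with a single path, this means
$\Lang(\varphi)\neq\emptyset$.

\subsection{Extended CTL$^*$ and CTL$^+$}
CTL$^*$[VPL] adds formulae $E\varphi$. Such a formula holds on a path if
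$\varphi$ holds on some path with the same first state. The fragment
CTL$^+$[VPL] consists of Boolean combinations of propositions and formulae
$E\varphi$, where $\varphi$ is a Boolean combination of until formulae with
arguments in CTL$^+$[VPL].

\section{Automata for LTL[VPL]}\label{sec:automata}
\subsection{Winning Sets}
We first consider a single VPA $\A$ with state set $Q$ and a \emph{sink} $f$,
that is, a state that can loop on every letter whatever the stack contains. We
compose relations on $Q$ from left to right. For a relation $R$ and a set
$X\subseteq Q$, let $RX=\{p\mid (p,q)\in R\text{ for some }q\in X\}$, so that
$(RR')X=R(R'X)$.

The \emph{summary} $[u]$ of a finite word $u$ contains $(p,q)$ iff some run on
$u$ leads from $p$ with the empty stack to $q$ with any stack. For a call $c$
and a return $r$, put
$\langle c,R,r\rangle=\bigcup_g\delta_{c,g}\,R\,\delta_{r,g}$, where $g$ ranges
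over the stack symbols.

\begin{lemma}\label{lem:summary}
If no call of $u$ is matched with a return of $v$ in $uv$, then $[uv]=[u][v]$.
If $v$ is well-matched, then $[cvr]=\langle c,[v],r\rangle$.
\end{lemma}
\begin{proof}
In the first claim, either $u$ leaves the stack empty, or every return of $v$
is matched within $v$, so that the stack left by $u$ is never inspected. In the
second, $v$ does not inspect the symbol pushed on $c$, and $r$ pops it.\qed
\end{proof}

Fix an infinite word $w$. The \emph{winning set} at position $i$ is
\[
W_i=\bigcup_{n\ge i}\,[w_{i,n}]\{f\}.
\]
It consists of the states from which $\A$, started at $i$, can reach $f$. Since
$f$ is a sink, the sets in this union grow with $n$. As $Q$ is finite,
\begin{equation}\label{eq:limit}
W_i=[w_{i,n}]\{f\}\qquad\text{for all sufficiently large }n.
\end{equation}

Let $s(i)=j+1$ if $i$ is a call matched with a return at $j$, and $s(i)=i+1$
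otherwise. A position $n$ is a \emph{cut} if no call before $n$ is matched at
or after $n$. Thus $i<n$ implies $s(i)\le n$ for every cut $n$. No call in
$w_{i,s(i)}$ is matched at or after $s(i)$, so $s$ maps cuts to cuts. Since $0$
is a cut, there are infinitely many cuts.

We call a sequence $X=X_0,X_1,\dots$ of subsets of $Q$ \emph{consistent} if
\begin{equation}\label{eq:local}
X_i=[w_{i,s(i)}]\,X_{s(i)}\qquad\text{for all }i.
\end{equation}
Consistency alone does not determine $X$, since a state that loops forever
without reaching $f$ may be included. We therefore call a pair of positions
$m<n$ \emph{settled} for $X$ if
\[
[w_{m,n}]\,X_n=[w_{m,n}]\{f\}.
\]

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item The sequence $W$ is consistent. For every $m$ and all sufficiently large
cuts $n$, the pair $(m,n)$ is settled for $W$.
\item If $X$ is consistent and there are cuts $n_0<n_1<\dots$ such that every
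pair $(n_k,n_{k+1})$ is settled for $X$, then $X=W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:summary} gives $[w_{i,n}]=[w_{i,s(i)}][w_{s(i),n}]$ for all
$n\ge s(i)$. Applying both sides to $\{f\}$ for large $n$ shows
by~\eqref{eq:limit} that $W$ is consistent. By induction on $n-i$, the same
identity shows that every consistent $X$ satisfies
\begin{equation}\label{eq:cut}
X_i=[w_{i,n}]\,X_n\qquad\text{for every cut }n\ge i.
\end{equation}
Comparing~\eqref{eq:limit} with~\eqref{eq:cut} for $X=W$ completes the first
claim. For the second, fix $i$ and let $m=n_k\ge i$ and $n=n_{k+1}$.
By~\eqref{eq:cut}, the hypothesis and Lemma~\ref{lem:summary},
\[
X_i=[w_{i,m}][w_{m,n}]\,X_n=[w_{i,m}][w_{m,n}]\{f\}=[w_{i,n}]\{f\}.
\]
For large $k$, the last set is $W_i$.\qed
\end{proof}

\subsection{An Automaton for the Winning Sets}
We define a B\"uchi VPA $\T$ that checks the conditions of
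Lemma~\ref{lem:key}. Its states are the triples $(X,R,b)$ with $X\subseteq Q$,
$R\subseteq Q\times Q$ and $b\in\{0,1\}$. Here, $X$ is a guess for the winning
set, $R$ is a summary and $b$ marks cuts. The initial states are those of the
form $(X,\idrel,1)$. A state is final iff
\[
b=1\quad\text{and}\quad RX=R\{f\}.
\]
The summary is restarted after a final state: in state $(X,R,b)$, let
$\bar R=\idrel$ if the state is final and $\bar R=R$ otherwise. On a letter
$a$, the automaton guesses $Y\subseteq Q$ and applies one of three rules.
\begin{description}
\item[Step.] If $X=[a]Y$, go to $(Y,\bar R\,[a],b)$. On a call, this rule
pushes a symbol $\dagger$ that cannot be popped. On a return, it requires the
stack to be empty.
\item[Open.] If $a$ is a call, push $(X,\bar R,b,a)$ and go to $(Y,\idrel,0)$.
\item[Close.] If $a$ is a return, pop $(X',R',b',c)$ and let
$M=\langle c,R,a\rangle$. If $X=[a]Y$ and $X'=MY$, go to $(Y,R'M,b')$.
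\end{description}

\begin{lemma}\label{lem:tester}
The automaton $\T$ has an accepting run on every infinite word $w$. In every
accepting run, the first components of the states are $W_0,W_1,\dots$.
\end{lemma}
\begin{proof}
Call a run from an initial state on $w$, or on a prefix of $w$, \emph{proper}
if it uses Open exactly at the calls that are matched in $w$. It then uses
Close exactly at the matched returns. Every accepting run is proper. Indeed,
Step at a matched call would block the run at the matching return. After Open
at an unmatched call, all later states and all symbols pushed later would carry
only the bit $0$, so no final state could follow.

The states $(X_i,R_i,b_i)$ of a proper run satisfy the following invariant.
\begin{itemize}
\item If $i$ is a cut, then $b_i=1$ and $R_i=[w_{m,i}]$, where $m$ is the last
position before $i$ with a final state, or $0$ if there is none.
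\item Otherwise, $b_i=0$ and $R_i=[w_{h+1,i}]$, where $h$ is the last call
before $i$ that is matched at or after $i$.
\end{itemize}
This follows by induction from Lemma~\ref{lem:summary}. Step appends a letter
that is not a matched return, and Open starts from $[\varepsilon]=\idrel$. If
Close reads a return at $j$ matched with a call at $h$, then
$R_j=[w_{h+1,j}]$ and so $M=[w_{h,j+1}]$. This summary of a well-matched word is
appended to the summary saved at $h$. The restored bit is correct because $j+1$
is a cut iff $h$ is.

Consequently, the tests in a proper run are exactly the
equations~\eqref{eq:local}. Step tests the equation for its own position, and
Close tests those for $j$ and $h$.

In an accepting run, $X$ is therefore consistent. By the invariant, the
positions $n_0<n_1<\dots$ with final states are cuts, and each pair
$(n_k,n_{k+1})$ is settled. Hence $X=W$ by Lemma~\ref{lem:key}(2).

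Conversely, guess $X=W$ and choose the rules properly. All tests succeed by
Lemma~\ref{lem:key}(1), so we obtain an infinite run. Suppose that only
finitely many positions carry a final state, and let $m$ be the last one, or
$0$ if there is none. Then $R_n=[w_{m,n}]$ at every cut $n>m$. By
Lemma~\ref{lem:key}(1), the state at a sufficiently large cut is final, a
contradiction.\qed
\end{proof}

\subsection{From Formulae to Automata}
It remains to guess the truth values of all subformulae and to compare them
with the winning sets of one VPA.

\begin{theorem}\label{thm:translation}
For every LTL[VPL] formula $\varphi$, there is a B\"uchi VPA $\B_\varphi$ with
$2^{O(|\varphi|^2)}$ states and $\Lang(\B_\varphi)=\Lang(\varphi)$. It can be
constructed in time $2^{O(|\varphi|^2)}\cdot|\Sigma|^{O(1)}$.
\end{theorem}
\begin{proof}
A \emph{valuation} is a set $V$ of subformulae of $\varphi$ that contains a
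subformula $\neg\psi$ iff $\psi\notin V$, and a subformula $\psi\land\psi'$ iff
$\psi,\psi'\in V$. We define a VPA $\A$ over the letters $(V,a)$, where $V$ is
a valuation and $a\in\Sigma$. It consists of a sink $f$ and, for each
subformula $\theta=\alpha\until{\A_\theta}\beta$, a separate copy of
$\A_\theta$ with initial states $I_\theta$. On $(V,a)$, this copy may take the
$a$-transitions of $\A_\theta$ if $\alpha\in V$. If $\beta\in V$, it may move
from any final state of $\A_\theta$ to $f$, whatever the stack contains. On a
word $w=(V_0,a_0)(V_1,a_1)\dots$, we thus have $I_\theta\cap W_i\ne\emptyset$
iff
\begin{equation}\label{eq:until}
\exists k\ge i:\quad \beta\in V_k,\quad \alpha\in V_j\text{ for }i\le j<k,
\quad a_i\dots a_{k-1}\in\Lang(\A_\theta).
\end{equation}

Take the automaton $\T$ for $\A$, and keep a transition from $(X,R,b)$ on
$(V,a)$ only if
\[
\theta\in V\iff I_\theta\cap X\neq\emptyset
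\qquad\text{for every until subformula }\theta.
\]
By Lemma~\ref{lem:tester}, the result accepts $w$ iff, for all $i$ and
$\theta$, the condition $\theta\in V_i$ is equivalent to~\eqref{eq:until}.
Together with the definition of valuations, these are the semantic clauses of
LTL[VPL]. By induction on subformulae, they hold iff each $V_i$ is the set of
subformulae true at position $i$ of the trace $(V_j\cap AP,a_j)_{j\ge0}$. To
obtain $\B_\varphi$, require $\varphi\in V_0$, using fresh copies of the
initial states, and replace each transition label $(V,a)$ by $(V\cap AP,a)$.

The VPA $\A$ has $N\le|\varphi|+1$ states and at most $2^{|\varphi|}|\Sigma|$
letters, and $\T$ has $2^{N^2+N+1}$ states. A stack symbol of $\T$ other than
$\dagger$ consists of a state and a letter. All transitions can therefore be
listed within the stated time.\qed
\end{proof}

\begin{remark}\label{rem:index}
Our semantics agrees with~\cite{AHKLL} and with the definition of the next
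operator in~\cite{GMD}. Read literally, the until clause of~\cite{GMD} asks for
$a_i\dots a_k\in\Lang(\A_\theta)$. For that reading, only the transitions into
$f$ change: if $\beta\in V$, every $a$-transition of $\A_\theta$ into a final
state gets a copy on $(V,a)$ that leads to $f$.
\end{remark}

\section{Satisfiability}\label{sec:sat}
The upper bound is now immediate. For hardness, we adapt the classical
intersection arguments for word and tree automata~\cite{Koz,Sei}. The same
formula will serve for model checking.

\begin{theorem}\label{thm:sat}
Satisfiability of LTL[VPL] is EXPTIME-complete. Hardness holds even if all
automata in the formula are deterministic.
\end{theorem}
\begin{proof}
For membership, test $\B_\varphi$ for emptiness by Theorem~\ref{thm:pds}.

By APSPACE $=$ EXPTIME~\cite{CKS} and padding, some EXPTIME-hard language is
accepted by an alternating Turing machine that never leaves the $n$ cells of
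its input. We may assume that every non-halting configuration has two moves,
numbered $1$ and $2$. We use calls $c_{x,d}$ for tape symbols $x$ and
$d\in\{1,2\}$, a return $r$ and an internal action $\#$. A finite accepting
computation tree whose root scans $x$ is encoded by
\[
\varepsilon,\qquad c_{x,d}\,u_d\,r,\qquad\text{or}\qquad
c_{x,1}\,u_1\,r\,c_{x,2}\,u_2\,r
\]
if the root is accepting, existential with chosen move $d$, or universal,
respectively. Here, $u_d$ encodes the subtree reached by move $d$.

For each cell $k\le n$, a deterministic VPA $\A_k$ follows this traversal from
the initial configuration. Its state records the machine state, the head
position, the content of cell $k$, the number of children of the current node
already visited, and whether that node is the root.
\begin{itemize}
\item On $c_{x,d}$, it checks that the encoding allows child $d$ next and, if
the head is on cell $k$, that this cell contains $x$. It pushes its state with
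the child count increased, and enters the child by performing move $d$ for the
symbol $x$ on the recorded data. It blocks if the head would leave the tape.
\item On $r$, it checks that the current node is \emph{complete}: accepting,
existential with one visited child, or universal with two. It then pops the
state of the parent and continues from it.
\item On $\#$, it checks that the current node is the root and is complete. It
then enters its only final state, which has no outgoing transitions.
\end{itemize}
These automata can be built in polynomial time. When run on the same word, they
agree on the machine state and head position, and each claimed symbol $x$ is
checked by the automaton for the scanned cell. By induction on the word, they
jointly record the configuration at the current node. Hence
$\bigcap_k\Lang(\A_k)$ consists of the words $u\#$ in which $u$ encodes an
accepting tree for the input. Every word in $\Lang(\A_k)$ ends at its first
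$\#$, so
\[
\chi=\bigwedge_{k=1}^{n}\mathcal{F}^{\A_k}\,\mathit{true}
\]
holds on a trace iff its actions begin with such a word $u\#$. Thus $\chi$ is
satisfiable iff the machine accepts.\qed
\end{proof}

For branching time, we reuse the reduction of~\cite{GMD} to PDL-$\Delta$[VPL].
This extension of propositional dynamic logic has formulae $\Delta\B$, where
$\B$ is a B\"uchi VPA over actions and tests $\psi?$, the tests being internal
letters. The formula $\Delta\B$ holds at a state if some word of $\Lang(\B)$
can be executed from it, where $\psi?$ stays at the current state and requires
$\psi$ to hold there. Satisfiability of this logic is in 2EXPTIME~\cite{LLS}.

\begin{corollary}\label{cor:sat}
Satisfiability of CTL$^*$[VPL] and of CTL$^+$[VPL] is in 3EXPTIME.
\end{corollary}
\begin{proof}
Translate subformulae $E\psi$ from the inside out. Regard the maximal
quantified subformulae of $\psi$ as propositions and build $\B_\psi$. Split
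each transition on $(V,a)$ into a test, stating that exactly the translated
propositions in $V$ hold, followed by $a$. Then $E\psi$ is equivalent to
$\Delta$ applied to this automaton. Each of the at most $|\varphi|+1$ nesting
levels multiplies the size by at most $2^{O(|\varphi|^2)}|\Sigma|^{O(1)}$, so
the translation of $\neg E\neg\varphi$ is singly exponential. Conjoin it with
$[\Sigma^*]\langle\Sigma\rangle\mathit{true}$, which says that every reachable
state has a successor, and apply~\cite{LLS}.\qed
\end{proof}

\section{Model Checking}\label{sec:mc}
\subsection{Finite Kripke Models}
\begin{theorem}\label{thm:kts}
Model checking LTL[VPL] on finite KTS is EXPTIME-complete, with hardness
already for deterministic automata. For each fixed formula, it is in P.
\end{theorem}
\begin{proof}
The product of a finite KTS $\K$ with $\B_{\neg\varphi}$ is a B\"uchi VPA that
is empty iff $\K\models\varphi$. By Theorem~\ref{thm:pds}, this can be tested
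in time polynomial in the sizes of $\K$ and $\B_{\neg\varphi}$. For hardness,
the KTS with one state and a loop for every action satisfies $\neg\chi$ iff the
machine in the proof of Theorem~\ref{thm:sat} does not accept, and EXPTIME is
closed under complement.\qed
\end{proof}

The usual labelling algorithm extends this to branching time.

\begin{corollary}
Model checking CTL$^*$[VPL] or CTL$^+$[VPL] on finite KTS is EXPTIME-complete.
For each fixed formula, it is in P.
\end{corollary}
\begin{proof}
Evaluate an innermost subformula $E\psi$ at every state by
Theorem~\ref{thm:kts}, replace it by a fresh proposition, and repeat until an
LTL[VPL] formula remains to be checked. Hardness follows as above from the
CTL$^+$[VPL] formula $E\chi$.\qed
\end{proof}

\subsection{Visibly Pushdown Systems}
\begin{theorem}\label{thm:vps}
Model checking LTL[VPL] on VPS over the same pushdown alphabet is
EXPTIME-complete, with hardness already for deterministic automata. For each
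fixed formula, it is in P.
\end{theorem}
\begin{proof}
For a formula $\psi$, we form a PDS whose locations are pairs of a location of
the VPS and a state of $\B_\psi$. Its stack symbols are pairs $(\gamma,g)$,
where $g$ is a stack symbol of $\B_\psi$ or $\bot$. Each rule
$(p,\gamma)\xrightarrow{a}(p',\sigma)$ is combined with the transitions of
$\B_\psi$ on $(\lambda(p,\gamma),a)$. A call with $\sigma=\gamma_1\gamma_2$
replaces $(\gamma,g)$ by $(\gamma_1,g')(\gamma_2,g)$, where $g'$ is the symbol
pushed by $\B_\psi$. An internal rule keeps $g$. A return removes $(\gamma,g)$
and uses a return transition of $\B_\psi$ for $g$.

If all second components are initially $\bot$, then at every step those other
than $\bot$ form the stack of $\B_\psi$. Hence $(p,\gamma_1\dots\gamma_m)$
satisfies $E\psi$ iff, for some initial state $q$ of $\B_\psi$, some path from
$((p,q),(\gamma_1,\bot)\dots(\gamma_m,\bot))$ visits final states of $\B_\psi$
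infinitely often. Theorem~\ref{thm:pds} with $\psi=\neg\varphi$ gives both
upper bounds.

For hardness, check $\neg\chi$ on a fixed VPS that generates all action
sequences without unmatched returns. These include $u\#^\omega$ for every
well-matched $u$.\qed
\end{proof}

For branching time, we store truth values on the stack, as in~\cite{EKS,GMD}.

\begin{corollary}\label{cor:vps}
Model checking CTL$^*$[VPL] or CTL$^+$[VPL] on VPS over the same pushdown
alphabet is in 2EXPTIME. For each fixed formula, it is in EXPTIME.
\end{corollary}
\begin{proof}
For an innermost subformula $E\psi$ of $\varphi$, the previous proof and
Theorem~\ref{thm:pds} yield an NFA with $t=|P|\cdot2^{O(|\varphi|^2)}$ states.
From start states depending on $p$, it accepts the stacks $\sigma$ for which
$(p,\sigma)$ satisfies $E\psi$. Annotate each stack cell with the set of NFA
states from which the stack strictly below that cell is accepted. A call rule
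can compute the annotation of the new top cell from the annotated cell below
it, so we again obtain a VPS. The truth of $E\psi$ now depends only on the
location and the top cell, and we replace it by a proposition. This leaves $P$
unchanged and multiplies the size of the system by $2^{O(t)}$. After at most
$|\varphi|$ rounds, the total factor is $2^{O(t|\varphi|)}$, and we apply the
algorithm of Theorem~\ref{thm:vps}, which is polynomial in the system size.\qed
\end{proof}

The lower bounds that accompany Corollaries~\ref{cor:sat} and~\ref{cor:vps}
in~\cite{GMD} are inherited from sublogics~\cite{AHKLL,Boz2} and do not involve
the translation.

\section{Conclusion and Related Work}\label{sec:conclusion}
We reproved the exponential translation of LTL[VPL] and the
EXPTIME-completeness of its satisfiability and model checking problems, and
derived the branching time upper bounds from it. The intermediate result
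of~\cite{GMD} on the size of alternating jump automata is not needed, and we
have not reproved it. Nor have we revisited the expressivity and undecidability
results of that paper.

The closest earlier proofs concern Visibly Linear Dynamic Logic. Weinert and
Zimmermann~\cite{WZ} use alternating jump automata and Bozzelli's
theorem~\cite{Boz}, and~\cite{GMD} follows them. Weinert~\cite{Wei} avoids that
theorem, but still builds an alternating jump automaton from a formula in
negation normal form. He then encodes words as trees, proves that the encodings
form a regular tree language, and removes alternation by a breakpoint
construction on trees. Our proof needs no normal form, alternating automaton or
tree encoding. Because the winning sets are determined exactly, negation needs
no construction of its own, and one relation serves both to cross matched calls
and to check eventualities.

The ingredients have well-known origins. Summaries, and the way Open and Close
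maintain them, come from the determinisation of VPA by Alur and
Madhusudan~\cite{AM}. Cuts are essentially the steps of L\"oding, Madhusudan and
Serre~\cite{LMS}. Settled pairs are a relational form of the breakpoints of
Miyano and Hayashi~\cite{MH}. Guessing truth values and verifying them by an
automaton follows Vardi and Wolper~\cite{VW}, and $\T$ is a temporal tester in
the spirit of Kesten, Pnueli and Raviv~\cite{KPR}. Guessing whether a call
returns is used in the tableaux for CaRet~\cite{AEM} and NWTL~\cite{AABEIL},
which treat fixed sets of modalities. Finally, Filiot and Servais~\cite{FS}
eliminate visibly pushdown look-ahead on finite well-nested subwords at
exponential cost, and Lemma~\ref{lem:tester} can be seen as a counterpart for
look-ahead into an infinite suffix. Our contribution is the characterisation in
Lemma~\ref{lem:key} and the resulting combination of these ideas in a single
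automaton.

\end{document}
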